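# Almost-Global Phase Coordination and Collision-Free Balancing of Unicycle Agents Inside a Convex Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $N\ge2$ unicycle agents that must reach a phase-coordinated motion on the unit circle without leaving a prescribed region. For a non-concentric disc, Singh and Jain proposed controllers that apply in a tube of initial states around the orbit, need a circulant graph for balancing, and allow collisions. We give controllers with one auxiliary variable per agent that achieve synchronization or balancing from almost every initial state. They apply in every bounded open convex region containing the orbit and over every connected undirected graph. Switching digraphs are allowed if they are weight-balanced and uniformly connected.

With proximity sensing and suitable gains, balancing is achieved from almost every collision-free state while all inter-agent distances stay above any prescribed
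$$d<\min\{2\sin(\pi/N),\ 2b/(N-1)\},$$
where $b$ is the distance from the center of the orbit to the boundary. For $b\ge\pi$ this threshold is the packing limit of the orbit and cannot be increased. For every $b$ it is optimal within a factor $\pi$. We also obtain the Möbius phase patterns of Singh and Jain almost globally, and Möbius balancing without collisions for safety distances up to a geometric constant times $1/N$.

## I. Introduction

### A. Motivation and Background

A team patrolling a closed orbit must stay inside its geofence, arrange itself along the orbit, and avoid collisions. Barrier functions enforce the safety requirements, but they can also create stable deadlocks. Proving that a safe team completes its task is therefore the main difficulty.

Singh and Jain [1], building on [2], consider a circular orbit inside a non-concentric circular fence. Their Problem 1 asks for synchronization or balancing over a connected graph, from arbitrary positions inside the fence and arbitrary positive speeds. Their main result [1, Theorems 1 and 2] has three restrictions.

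1. The initial states must lie in a tube around the desired motion. In their numerical example, the transformed headings must start within $16^\circ$ of the tangential direction.
2. Balancing requires a circulant graph. The synchronization statement also needs a restriction, as Remark 2 shows.
3. Collisions are not excluded. Collision avoidance, time-varying graphs, and patterns other than the Möbius ones are left as future work.

We remove the first two restrictions, up to a null set of initial states, and add collision avoidance to balancing.

### B. Related Work

Synchronized and balanced circular formations were developed in [3], [4], and confined trajectories were studied in [5]. Static sinusoidal coupling has unwanted stable equilibria on some graphs [6], [7]. Scardovi, Sarlette and Sepulchre [8] overcame this with auxiliary consensus variables, including on time-varying graphs. Our centroid estimator is a saturated version of theirs. Consensus on real-valued path parameters, which we use for synchronization, appears in [9]. Freedom from circulant graphs is thus known in the absence of state constraints.

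Hsieh, Loizou and Kumar [10] steer disc-shaped robots to a closed curve using local sensing, without a phase-balancing objective. Bautista and García de Marina [11] prove safe overtaking near an orbit under conditions on the initial states. The closest recent work [12] combines a geofence, collision avoidance and even spacing through a quadratic program. It treats input bounds and range-only sensing, which we do not. However, it uses a ring graph and a known team size, and its formation guarantee is local. We know of no earlier almost-global guarantee for collision-free balancing inside a fence.

### C. Methodology

As with navigation functions [13], we build a potential whose unwanted critical points are unstable. We analyze them through the graph of mutually repelling agents, following the use of stress graphs for hard discs [14], [15]. The observation that a short connected cluster cannot brace itself against the boundary comes from that work; see [15, Section 7].

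Two further arguments are needed. First, the agents must keep rotating although the fence is not rotationally symmetric. A force estimate shows that dissipation dominates the energy injected by this rotation. Second, deadlocks must be excluded up to the packing limit. We do this by separating three scales: a push out of the unit disc, a weaker pull toward the orbit, and a still weaker balancing force.

### D. Main Contributions

Under the graph and fence assumptions stated in the abstract, we prove the following.

- **Collision-free balancing (Theorem 1).** Balancing is almost global for every $d<d_N$, where
$$d_N\triangleq\min\{2\sin(\pi/N),\ 2b/(N-1)\}.\tag{1}$$
The sensing radius can be arbitrarily close to $d$. All agents run the same law, with gains independent of the graph.
- **Sharpness (Proposition 1).** The threshold is exact for $b\ge\pi$ and is always optimal within a factor $\pi$.
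- **The problem of [1] (Theorems 2 and 3).** Both Möbius patterns are reached from almost every initial state. Möbius balancing can be made collision-free for $d\le c_*/(N-1)$, with an explicit constant $c_*$.

Our controllers are dynamic, whereas those of [1] are static, and "almost every" refers to the joint state of the agents and controllers. The inputs are bounded along each solution, but not uniformly over initial states. With collision avoidance, two gain thresholds come from compactness and are not explicit.

## II. Preliminaries

### A. Notations and Graph Theory

We identify $\mathbb R^2$ with $\mathbb C$. Gradients are taken with respect to $\langle x,y\rangle=\Re(x^*y)$. We write $s_+=\max\{s,0\}$ and $\mathbf 1^\perp=\{y\in\mathbb C^N:\sum_ky_k=0\}$. Null sets refer to Lebesgue measure.

A *second-order point* of a $C^2$ function is a critical point with positive semidefinite Hessian. Along any smooth curve through such a point, the first derivative vanishes there and the second is nonnegative.

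Communication is described by bounded, piecewise continuous weights $a_{kj}(t)\ge0$, which depend only on time. The Laplacian is $(\mathcal L(t)y)_k=\sum_ja_{kj}(t)(y_k-y_j)$.

**Assumption 1.** The graph is weight-balanced: $\sum_ja_{kj}(t)=\sum_ja_{jk}(t)$. It is also uniformly connected: there are $T,a_0>0$ such that, for every $t$, the pairs $\{j,k\}$ with $\int_t^{t+T}(a_{kj}+a_{jk})\ge a_0$ form a connected graph on all $N$ agents.

Every fixed connected undirected graph qualifies. Weight balance gives $\mathbf 1^\top\mathcal L=0$ and $\langle y,\mathcal Ly\rangle=\frac12\sum_{k,j}a_{kj}|y_k-y_j|^2$. By the Cauchy–Schwarz inequality and connectivity, there are $c_1,c_2>0$ such that, for $y\in\mathbf 1^\perp$,
$$\|\mathcal L(t)y\|^2\le c_1\langle y,\mathcal L(t)y\rangle,\qquad\int_t^{t+T}\langle y,\mathcal L(s)y\rangle\,ds\ge c_2\|y\|^2.\tag{2}$$

### B. A Review of the Möbius Transformation

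**Lemma 1** ([1, Lemma 1], rescaled). *Let $\lambda\ne0$ be real and $\mu>1+|\lambda|$. Let $\alpha$ be the root of smaller modulus of $\lambda\alpha^2+(\lambda^2-\mu^2+1)\alpha+\lambda=0$. Then*
$$f(z)=\operatorname{sgn}(\alpha)\,\frac{z+\alpha}{1+\alpha z}\tag{3}$$
*maps the closed unit disc onto itself. It maps $\{|z-\lambda|\le\mu\}$ onto $\{|w|\le b_T\}$, where $b_T=|\lambda+\alpha|/(\mu|\alpha|)>1$.*

The map in [1] is $|\alpha|f$, whose derivative has the same argument. We also use the following identity, valid for every Möbius map:
$$|f(z)-f(z')|=|z-z'|\,|f'(z)f'(z')|^{1/2}.\tag{4}$$

## III. System Description, Phase Coordination and Problem Formulation

### A. Agent Model

As in [1], the agents obey
$$\dot r_k=v_ke^{i\theta_k},\qquad\dot v_k=u_k,\qquad\dot\theta_k=\omega_k,\qquad k=1,\dots,N,\tag{5}$$
where $N\ge2$ and $v_k(0)>0$. The desired orbit is $\mathcal C=\{|z|=1\}$.

**Assumption 2.** The permitted region $\mathcal Z$ is bounded, open and convex, and contains $\mathcal C$. We put $b=\operatorname{dist}(0,\partial\mathcal Z)>1$.

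### B. Phase-Coordinated Motion

The agents *synchronize* if $|N^{-1}\sum_ke^{i\theta_k}|\to1$ and *balance* if $\sum_ke^{i\theta_k}\to0$. The *Möbius* versions of these patterns [1, Definition 3] replace $\theta_k$ by $\theta_k+\chi_k$, where $\chi_k=\arg f'(r_k)$.

### C. Problem Description

Given a safety distance $d\ge0$, let
$$\mathcal Y=\{r\in\mathbb C^N:|r_j-r_k|>d\text{ for }j\ne k\},\qquad\mathcal X=\mathcal Y\cap\mathcal Z^N.$$
Each agent knows its own state. It also senses the positions and velocities of agents within a radius $R>d$.

We also treat a *sensor-free mode*, which has no proximity sensing and no collision constraint. In that mode $R=0$ and $\mathcal Y=\mathbb C^N$. Synchronization brings all agents to one point, so it is considered only in this mode.

**Problem 1.** Starting from $r(0)\in\mathcal X$, keep $r(t)\in\mathcal X$ and $v_k(t)>0$ for all $t\ge0$. Drive each orbit error $r_k+ie^{i\theta_k}$ to zero, and achieve the chosen phase pattern.

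Problem 1 of [1] is the sensor-free case with a non-concentric disc, a fixed undirected graph and the Möbius patterns.

## IV. Model Equivalence

### A. Unicycles and Double Integrators

Since $\ddot r_k=(u_k+iv_k\omega_k)e^{i\theta_k}$, any acceleration $\ddot r_k=p_k$ is realized, while $v_k>0$, by
$$u_k=\langle e^{i\theta_k},p_k\rangle,\qquad\omega_k=\langle ie^{i\theta_k},p_k\rangle/v_k.\tag{6}$$

**Lemma 2.** *Consider $\ddot r_k=p_k$ under a dynamic feedback that is piecewise continuous in time. Suppose it is locally bounded and locally Lipschitz in the state, uniformly in time. Then, for almost every initial state, no $\dot r_k$ ever vanishes.*

*Proof.* Let $n$ be the real dimension of the state space. Send $(t,x)$ to the initial state of the solution passing through $x$ at time $t$. This map is locally Lipschitz where defined. The pairs $(t,x)$ with $\dot r_k=0$ form a manifold of dimension $n-1$, so their image is null. ∎

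Fix $\Omega,\kappa>0$. Given a desired velocity $X_k$, we set
$$e_k=\dot r_k-X_k,\qquad p_k=\dot X_k+(i\Omega-\kappa)e_k.\tag{7}$$
Then $\dot r_k=X_k+e_k$ and $\dot e_k=(i\Omega-\kappa)e_k$. Our $X_k$ depend only on positions and controller states. Replacing $\dot r$ by $e$ therefore preserves Lebesgue measure.

### B. The Transformed Plane

For the disc of Lemma 1, put $\rho_k=f(r_k)$. Then $\dot\rho_k=f'(r_k)\dot r_k$ has argument $\theta_k+\chi_k$. An acceleration $\ddot\rho_k=\tilde p_k$ is realized by (6) with
$$p_k=\big(\tilde p_k-f''(r_k)\dot r_k^2\big)/f'(r_k).\tag{8}$$
Thus a design for convex regions can be used in either plane.

## V. Control Design

### A. Potential Functions

Assume either $0\le d<R<d_N$ or the sensor-free mode. Put $\ell=(N-1)R/2$. By (1) we can choose
$$\max\{1,\ell\}<b_1<b_2<b.$$

Let $h$ be smooth and convex on $\mathcal Z$ and tend to infinity at $\partial\mathcal Z$. For a disc, take $h(z)=(\mu^2-|z-\lambda|^2)^{-1}$. In general, take $h(z)=\int_0^{2\pi}(H(\psi)-\langle e^{i\psi},z\rangle)^{-2}d\psi$, where $H$ is the support function of $\mathcal Z$. This diverges at the boundary because the expression in parentheses is uniformly Lipschitz in $\psi$ and has minimum $\operatorname{dist}(z,\partial\mathcal Z)$.

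With $h_0=\max_{|z|\le b_2}h$, define
$$A(z)=(|z|^2-b_1^2)_+^3,\qquad B(z)=(h(z)-h_0)_+^3,\qquad\beta(z)=\frac{(R^2-|z|^2)_+^3}{|z|^2-d^2}.$$
In the sensor-free mode, set $\beta\equiv0$. For gains $\Gamma,\varepsilon,K>0$, put
$$\phi(z)=(1-|z|^2)_+^3+\varepsilon(|z|^2-1)^2+\Gamma A(z),$$
$$U(r)=\sum_k\phi(r_k)+\Gamma\sum_{j<k}\beta(r_j-r_k),\qquad W(r)=\sum_kB(r_k),\tag{9}$$
$$V(r)=U(r)+KN\big(\sqrt{1+|q|^2}-1\big),\qquad q=\frac1N\sum_kr_k.\tag{10}$$

These functions are $C^2$ with locally Lipschitz Hessians. The functions $U$ and $V$ are semialgebraic and rotation invariant on $\mathcal Y$. The fence term $W$ need not have either property. The target configurations are
$$\mathcal M=\{z:|z_k|=1,\ |z_j-z_k|\ge R\text{ for }j\ne k\},\qquad\mathcal T=\mathcal M\cap\mathbf 1^\perp.$$

A *contact* is a pair of agents at distance less than $R$. A *cluster* is a connected component of the contact graph. At a contact, $\beta$ has strictly negative radial derivative. Other pairs contribute nothing to first or second derivatives.

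Every cluster $S$ has a point $c_S$ in its convex hull such that
$$|r_k-c_S|\le\ell\qquad(k\in S).\tag{11}$$
Indeed, a spanning tree of $S$ has length at most $2\ell$, and we may take the midpoint of a longest path in that tree.

### B. Boundary Forces and Absence of Deadlocks

**Lemma 3.** *For every sufficiently large $\Gamma$ there is a compact set $\mathcal X_0\subset\mathcal X$, on which $\nabla W=0$, with the following property. Let $\varepsilon\in(0,1]$, $r\in\mathcal X$ and $g=\nabla(U+W)(r)+y$, where all $|y_k|\le1$. Then:*

*(a) $\Omega\langle\nabla W(r),ir\rangle\le\frac14\|g\|^2$;*

*(b) $\|g\|<1$ implies $r\in\mathcal X_0$.*

*Proof.* Let $P$ be $A$ or $B$. It is convex and nonnegative, and it vanishes on $|z|\le b_1$. Hence $\langle\nabla P(z),z-z'\rangle\ge0$ whenever $|z'|\le b_1$. It follows that
$$\langle\nabla P(z),z\rangle\ge b_1|\nabla P(z)|.$$

Fix $\tau>0$ with $\tau(b_1-\ell)>\ell$. For $k$ in a cluster $S$, let
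$$\xi_k=(r_k-c_S)-\tau c_S=(1+\tau)(r_k-c_S)-\tau r_k.\tag{12}$$
This motion dilates each cluster and moves it toward the origin. By (11),
$$\langle\nabla P(r_k),\xi_k\rangle\le-\big(\tau(b_1-\ell)-\ell\big)|\nabla P(r_k)|.$$
At every contact, $\xi_j-\xi_k=r_j-r_k$. Therefore the terms of $U+W$ involving $A$, $B$ and $\beta$ have total derivative at most $-c\Sigma$ along $\xi$, where $c=\min\{1,\tau(b_1-\ell)-\ell\}$ and
$$\Sigma=\sum_k\big(\Gamma|\nabla A(r_k)|+|\nabla B(r_k)|\big)+\Gamma\sum_{j<k}|r_j-r_k|\,|\nabla\beta(r_j-r_k)|.$$

Put $\varrho=\sup_{\mathcal Z}|z|$. Then $|\xi_k|\le\ell+\tau\varrho$, and the remaining terms of $g$ are uniformly bounded. Consequently
$$\Sigma\le C_0(1+\|g\|),\tag{13}$$
with $C_0$ independent of $\Gamma$, $\varepsilon$, $r$ and $y$.

If some $|r_k|\ge b_2$, then $\Sigma\ge\Gamma|\nabla A(b_2)|$. For large $\Gamma$, (13) then forces $\|g\|\ge\max\{1,8\Omega\varrho C_0\}$. In this case
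$$\Omega\langle\nabla W,ir\rangle\le\Omega\varrho\,\Sigma\le2\Omega\varrho C_0\|g\|\le\tfrac14\|g\|^2.$$
Otherwise $\nabla W=0$. This proves (a).

For (b), take $\mathcal X_0=\{r\in\mathcal X:\max_k|r_k|\le b_2,\ \Sigma\le2C_0\}$. It is compact because, when sensing is used, $|z||\nabla\beta(z)|\to\infty$ as $|z|\downarrow d$. ∎

**Lemma 4.** *Fix $\Gamma>0$ and a compact set $\mathcal X_0\subset\mathcal Y$. For all sufficiently small $\varepsilon>0$, and then all sufficiently small $K>0$, every second-order point of $V$ in $\mathcal X_0$ lies in $\mathcal T$. In the sensor-free mode this holds for all $\varepsilon,K\in(0,1]$.*

*Proof.* Steps 1–4 concern the case $R>0$.

*Step 1: clusters that do not wind around the origin.* Let $z$ be a second-order point of $U$, with any $\varepsilon\ge0$. We claim that no cluster of two or more agents consists of nonzero points with real arguments $\psi_k$ satisfying $|\psi_j-\psi_k|<\pi$ at every contact.

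Suppose such a cluster exists, and replace its arguments by $(1+t)\psi_k$. The terms $\phi(z_k)$ do not change. At a contact, with $\Delta=\psi_j-\psi_k$,
$$\frac d{dt}\Big|_{t=0}|z_j-z_k|^2=2|z_j||z_k|\,\Delta\sin\Delta\ge0.$$
Criticality forces $\Delta=0$ at every contact, so the cluster lies on a ray.

Now rotate one of its agents through an angle $t$. Each of its squared contact distances increases by $2|z_j||z_k|(1-\cos t)$. The second derivative of $U$ is negative, a contradiction.

*Step 2: for $\varepsilon=0$, every second-order point of $U$ has $|z_k|\ge1$ for all $k$.* Suppose a cluster $S$ has at least two agents. If $k\in S$ and $|z_k|>b_1$, then (11) gives
$$\langle z_k,c_S\rangle\ge|z_k|(|z_k|-\ell)>0.$$
Hence there is a nonempty open set of unit vectors $n$ with $\langle z_k,n\rangle<0$ for all such $k$. Choose one for which the numbers $\langle z_k,n\rangle$, $k\in S$, are distinct. Let agent $m$ give the largest.

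If $\langle z_m,n\rangle\ge0$, then $|z_m|\le b_1$. Moving $z_m$ in direction $n$ gives $\phi(z_m)$ a nonpositive derivative and each of its contact terms a negative derivative. This contradicts criticality. Thus $S$ lies in the open half-plane $\langle z,n\rangle<0$, which contradicts Step 1.

All clusters are therefore singletons, and each $z_k$ is a second-order point of $\phi$. The only critical point of $\phi$ in the open unit disc is $0$, where its Hessian is $-6I$. The claim follows.

*Step 3: for small $\varepsilon>0$, every second-order point of $U$ in $\mathcal X_0$ lies in $\mathcal M$.* Choose $r_0<1$ with $R<2r_0\sin(\pi/N)$. As $\varepsilon\to0$, limits of second-order points are second-order points for $\varepsilon=0$. By compactness and Step 2, for small $\varepsilon$ they all satisfy $|z_k|>r_0$.

If two such agents subtend an angle $\Delta\in[0,\pi]$ at the origin, their distance is at least $2r_0\sin(\Delta/2)$. Every contact therefore subtends less than $2\pi/N$.

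Some angular gap between consecutive agents is at least $2\pi/N$. Cutting there gives arguments in an interval of length at most $2\pi-2\pi/N$. For these arguments, $|\psi_j-\psi_k|<2\pi/N\le\pi$ at every contact. By Step 1 there are no contacts. Each $z_k$ is then a nonzero critical point of $\phi$, so $|z_k|=1$.

*Step 4: the balancing term.* Fix such an $\varepsilon$. If the lemma fails, there are $K_n\to0$ and second-order points $z^n\in\mathcal X_0\setminus\mathcal T$ of the corresponding $V$. By Step 3 they accumulate only on $\mathcal M$. After rotating them and passing to a subsequence, we may assume that:

- their centroids $q^n$ are real and nonnegative;
- their contact graph is constant;
- $z^n\to z^*\in\mathcal M$.

Let $\delta=2\arcsin(R/2)$, so that $N\delta<2\pi$. At $z^*$ all angular distances are at least $\delta$, and the limits of contacts have angular distance exactly $\delta$. A cluster $S$ of $m$ agents is therefore a path. Its limit points are spaced by $\delta$ about some mid-angle $\psi_S$. Hence
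$$Q_S\triangleq\sum_{k\in S}z^n_k\longrightarrow e^{i\psi_S}\frac{\sin(m\delta/2)}{\sin(\delta/2)}.\tag{14}$$
The ratio is positive, and it exceeds $1$ if $2\le m\le N-1$.

Take $n$ large. If $m\ge2$, the last agent of $S$ in anticlockwise order has exactly one contact. Rotating that agent anticlockwise gives $U$ a negative derivative.

Suppose $q^n=0$. Then $z^n$ is critical for $U$, so all clusters are singletons. As in Step 3, $z^n\in\mathcal M$. Hence $z^n\in\mathcal T$, a contradiction.

Suppose $q^n>0$. Rotating a whole cluster gives $U$ zero derivative and gives $|q|^2$ the derivative $-2q^n\Im Q_S/N$. Thus every $Q_S$ is real, and $e^{i\psi_S}=\pm1$.

If $e^{i\psi_S}=1$ and $m\ge2$, the last agent has limiting argument $(m-1)\delta/2\in(0,\pi)$. Rotating it anticlockwise decreases both $U$ and $|q|$ to first order, which is impossible. So every cluster with $Q_S>0$ is a singleton converging to $1$. There is at most one such cluster, because $z^*\in\mathcal M$.

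For a singleton, criticality reads
$$\nabla\phi(z_k)=-Kq/\sqrt{1+q^2}<0.\tag{15}$$
The gradient $\nabla\phi(z)$ is $z$ times a real factor with the sign of $|z|-1$. Thus $0<z_k<1$ or $z_k<-1$.

Since $q^n>0$, exactly one cluster has $Q_S>0$, and for it $Q_S<1$. There is at least one other cluster. By (14) and (15), every other cluster has $Q_S<-1$. Summing gives $q^n<0$, a contradiction.

*Step 5: the sensor-free mode.* Let $z$ be a second-order point of $V$. If $q=0$, each $|z_k|$ is $0$ or $1$. At $z_k=0$ the Hessian in that variable is $(-6-4\varepsilon+K/N)I$, which is negative definite. Hence $z\in\mathcal T$.

Otherwise rotate so that $q>0$. Equation (15) holds for every agent, so at least two agents, say $z_1$ and $z_2$, lie in $(0,1)$. Replace them by $z_1e^{it/z_1}$ and $z_2e^{-it/z_2}$. This leaves $U$ unchanged and changes $Nq$ by
$$-\tfrac12t^2(1/z_1+1/z_2)+O(t^3).$$
The second derivative of $V$ is negative, a contradiction. ∎

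### C. Controller Design

Agent $k$ stores $\eta_k\in\mathbb C$ and estimates the centroid by $w_k=r_k+\eta_k$. It transmits $\sigma_k=w_k/\sqrt{1+|w_k|^2}$. It applies (6) and (7) with
$$\dot\eta_k=i\Omega\eta_k-(\mathcal L(t)\sigma)_k,\qquad X_k=i\Omega r_k-g_k,\qquad g=\nabla(U+W)+K\sigma.\tag{16}$$
The derivative $\dot X_k$ involves only its own state, the sensed positions and velocities, and the received $\sigma_j$. The subspace $\eta\in\mathbf 1^\perp$ is invariant.

**Theorem 1 (Balancing).** *Let Assumptions 1 and 2 hold. Assume either $0\le d<R<d_N$ or the sensor-free mode. Choose $\Gamma$ sufficiently large, then $\varepsilon\in(0,1]$ sufficiently small, and then $K\in(0,1]$ sufficiently small. These thresholds are independent of the graph. In the sensor-free mode, all $\varepsilon,K\in(0,1]$ are allowed.*

*Under (6), (7) and (16), the following hold for almost every initial state $(r,v,\theta,\eta)\in\mathcal X\times(0,\infty)^N\times\mathbb T^N\times\mathbf 1^\perp$.*

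*(a) The solution exists for all $t\ge0$, with $r(t)\in\mathcal X$, $\inf_tv_k(t)>0$, and bounded inputs $u_k,\omega_k$.*

*(b) There is $z\in\mathcal T$ such that*
$$r_k(t)-e^{i\Omega t}z_k\to0,\qquad\dot r_k(t)-i\Omega e^{i\Omega t}z_k\to0.\tag{17}$$

*In particular, Problem 1 is solved with balancing from these initial states.*

*Proof.* We first study the double integrators $\ddot r_k=p_k$.

*Safety.* Let
$$\mathcal V_0=U(r)+K\sum_k\big(\sqrt{1+|w_k|^2}-1\big)+\frac{\|e\|^2}{2\kappa},\qquad\mathcal V=\mathcal V_0+W.$$
The function $\mathcal V_0$ is invariant under a common rotation of $(r,\eta,e)$. By Lemma 3(a),
$$\begin{aligned}\dot{\mathcal V}&=\Omega\langle\nabla W,ir\rangle-\|g\|^2+\langle g,e\rangle-\|e\|^2-K\langle\sigma,\mathcal L\sigma\rangle\\&\le-\tfrac14\|g\|^2-\tfrac12\|e\|^2.\end{aligned}\tag{18}$$
The sublevel sets of $\mathcal V$ in $\mathcal X\times\mathbf 1^\perp\times\mathbb C^N$ are compact. Every solution therefore exists for all time, keeps $r(t)\in\mathcal X$, and has bounded $p_k$.

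*Reduction to a gradient system.* The function $g(t)$ is Lipschitz and, by (18), square integrable. Hence $g\to0$. By Lemma 3(b), eventually $r(t)\in\mathcal X_0$ and $\nabla W=0$. From then on, $x=e^{-i\Omega t}(r,\eta,e)$ satisfies
$$\dot x=-M(t)\nabla\mathcal V_0(x)\tag{19}$$
on $\mathcal Y\times\mathbf 1^\perp\times\mathbb C^N$, where
$$M(t)(y_1,y_2,y_3)=\big(y_1-\kappa y_3,\ K^{-1}\mathcal L(t)y_2,\ \kappa^2y_3\big).$$
Here the $\eta$-gradient is the projection of $K\sigma$ onto $\mathbf 1^\perp$. We have
$$\langle y,My\rangle\ge\tfrac12\|y_1\|^2+K^{-1}\langle y_2,\mathcal Ly_2\rangle+\tfrac12\kappa^2\|y_3\|^2.$$
Together with (2), this verifies the hypotheses of Lemma 5 in the Appendix. Thus $x(t)$ converges to a critical point $x_\infty$ of $\mathcal V_0$. Its first component $z$ lies in $\mathcal X_0$, since that set is closed and rotation invariant.

*Identification of the limit.* At $x_\infty$ we have $e=0$, and all $\sigma_k$ are equal. Hence all $w_k$ are equal. Since $\eta\in\mathbf 1^\perp$, their common value is the centroid $q$ of $z$.

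On the subspace $\{e=0,\ \eta=q\mathbf 1-r\}$, the function $\mathcal V_0$ equals $V$. By Lemma 4, either $z\in\mathcal T$ or the Hessian of $\mathcal V_0$ at $x_\infty$ has a negative eigenvalue.

In the second case, (19) holds from some integer time $m$, and $x(m)$ belongs to the null set of Lemma 5(b). The time-$m$ map of the closed loop has a locally Lipschitz inverse on its image. Taking the union over $m$ shows that this case occurs only for a null set of initial states. For all other initial states, (17) follows from $\dot r=i\Omega r-g+e$.

*Return to the unicycles.* By Lemma 2, no velocity vanishes outside a further null set. Since $v_k\to\Omega$, we get $\inf_tv_k>0$, and the inputs (6) are bounded. Finally, (17) gives $e^{i\theta_k}-ie^{i\Omega t}z_k\to0$. The orbit errors and $\sum_ke^{i\theta_k}$ therefore tend to zero. ∎

**Remark 1.** The agents need no labels and only an upper bound $\bar N$ on their number. If $R<d_{\bar N}$, one choice of parameters serves the finitely many cases $2\le N\le\bar N$.

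To initialize the estimator, let each agent draw $y_k\in\mathbb C$ independently from a density. Set $\eta(0)=\mathcal L_0y$, where $\mathcal L_0$ is the Laplacian of any connected undirected graph. This takes one exchange of messages and gives $\eta(0)$ a density on $\mathbf 1^\perp$. By Fubini's theorem, almost every physical initial state then succeeds with probability one.

For synchronization, agent $k$ instead stores $\vartheta_k\in\mathbb R$, following the idea in [9]. It uses
$$\dot\vartheta_k=\Omega-(\mathcal L(t)\vartheta)_k,\qquad X_k=i\Omega r_k-\nabla B(r_k)-K(r_k-e^{i\vartheta_k}).\tag{20}$$

**Theorem 2 (Synchronization).** *Let Assumptions 1 and 2 hold, and let $K>0$. For almost every initial state in $\mathcal Z^N\times(0,\infty)^N\times\mathbb T^N\times\mathbb R^N$, the laws (6), (7) and (20) solve the sensor-free Problem 1 with synchronization. Convergence is exponential, and the inputs are bounded along each such solution.*

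*Proof.* On any interval of existence, all terms of $\dot r_k$ other than $-\nabla B(r_k)$ are bounded by a constant $C$. Hence
$$\frac d{dt}B(r_k)\le-|\nabla B|^2+C|\nabla B|\le C^2/4.$$
The double-integrator solution therefore exists for all time and stays in $\mathcal Z^N$.

Let $\bar\vartheta$ be the mean of $\vartheta(0)$. Apply estimate (24) of the Appendix to $\frac12\|y\|^2$ on $\mathbf 1^\perp$, with $M=\mathcal L$. It shows that $\vartheta_k-\Omega t\to\bar\vartheta$ exponentially.

Put $r^*=e^{i(\Omega t+\bar\vartheta)}$ and $y_k=r_k-r^*$. Convexity gives $\langle\nabla B(r_k),y_k\rangle\ge0$, so
$$\tfrac12\tfrac d{dt}|y_k|^2\le-K|y_k|^2+|y_k|\big(K|e^{i\vartheta_k}-r^*|+|e_k|\big).$$
Thus $y_k\to0$ exponentially. Eventually $\nabla B(r_k)=0$, so $\dot r_k-i\Omega r^*\to0$ exponentially as well. Lemma 2 completes the proof as before. ∎

**Remark 2.** The static law of [1] does not synchronize on every connected graph, even from almost every state in its tube. The obstruction is the familiar twisted state [6]. On the five-cycle, take zero position and speed errors and transformed headings $\gamma_k=2\pi k/5$. The Hessian of the phase potential of [1] is then $\cos(2\pi/5)\mathcal L$. Modulo a common rotation, this state is a strict local minimum of the nonincreasing Lyapunov function used in [1, Theorem 1(a)]. Nearby solutions therefore never synchronize.

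## VI. Möbius Patterns and Post-Design Analysis

### A. Control Laws for Non-Concentric Circles

Let $\mathcal Z=\{|z-\lambda|<\mu\}$, as in Lemma 1. Applied directly, with $b=\mu-|\lambda|$, Theorem 1 balances the physical headings. Applied in the transformed plane, it gives the pattern of [1].

Let $m_-$ and $m_+$ be the minimum and maximum of $|f'|$ on $\overline{\mathcal Z}$. Put $G=f^{-1}$ and
$$\Lambda=\max_{|w|\le b_T}\left|\frac{G''(w)}{G'(w)}\right|,\qquad c_*=\frac1{4m_+\max\{1,\Lambda(1+2b_T)\}}.$$

**Theorem 3.** *Let $\mathcal Z$ be this disc, and let Assumption 1 hold.*

*(a) In the sensor-free mode, each of Möbius synchronization and Möbius balancing is achieved, in the sense of Problem 1, from almost every initial state.*

*(b) Let $0<d\le c_*/(N-1)$. With sensing radius $4(m_+/m_-)d$ and suitable gains, Problem 1 is solved with Möbius balancing from almost every initial state with $r(0)\in\mathcal X$. All distances here are measured in the original plane.*

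*Proof.* (a) Apply Theorems 1 and 2 to $\rho_k$ in the disc $|w|<b_T$, and use (8). The change of coordinates preserves null sets, nonzero velocities and anticlockwise tangency to $\mathcal C$. The transformed headings are $\theta_k+\chi_k$.

(b) Work in the transformed plane. Define $\beta$ with hard-core distance $0$ and range $R=4m_+d$. The hypothesis gives
$$\ell\le\tfrac12,\qquad\Lambda\ell(1+2b_T)\le\tfrac12.\tag{21}$$
In particular $R\le1/(N-1)$, which is below the threshold (1) for $b=b_T$.

Let $D_{jk}=|G(\rho_j)-G(\rho_k)|$ be the physical distance. Restrict to configurations with all $D_{jk}>d$, and replace $W$ by
$$W'=W+\sum_{j<k}\beta_1(D_{jk}),\qquad\beta_1(s)=\frac{(4d^2-s^2)_+^3}{s^2-d^2}.$$
The sublevel sets of $\mathcal V$ are compact in this domain. The proof of Theorem 1 therefore applies once Lemma 3 is verified for $W'$.

Take $\tau=2\ell$ in (12). This is allowed because $b_1-\ell>\frac12$, and it gives $|\xi_k|\le\ell(1+2b_T)$. By (4),
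$$\log D_{jk}=\log|\rho_j-\rho_k|+\tfrac12\log|G'(\rho_j)|+\tfrac12\log|G'(\rho_k)|.\tag{22}$$
If $D_{jk}\le2d$, then $|\rho_j-\rho_k|\le R/2$, so the pair is a contact. By (21) and (22), the derivative of $\log D_{jk}$ along $\xi$ is then at least $\frac12$. Hence (13) holds, with a constant independent of $\Gamma$, for
$$\Sigma'=\Sigma+\sum_{j<k}D_{jk}|\beta_1'(D_{jk})|.$$

Along the rotation $i\rho$, the derivative of (22) has modulus at most $\Lambda b_T$. Therefore
$$\langle\nabla W',i\rho\rangle\le b_T(1+\Lambda)\Sigma'.$$
If some $|\rho_k|\ge b_2$ or some $|\rho_j-\rho_k|\le R/2$, then $\Sigma\ge c\Gamma$ for a fixed $c>0$. For large $\Gamma$, both conclusions of Lemma 3 follow as before, with
$$\mathcal X_0=\{\rho:|\rho_k|\le b_2,\ |\rho_j-\rho_k|\ge R/2\text{ for }j\ne k\}.$$
This set is compact and rotation invariant, and $\nabla W'=0$ on it.

Finally, agents repel each other only when $|\rho_j-\rho_k|<R$. By (4), this implies $D_{jk}<R/m_-$, which is the stated sensing radius. ∎

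### B. Sharpness of the Safety Distance

**Proposition 1.**

*(a) If $d>2\sin(\pi/N)$, no control solves Problem 1 from any initial state. Thus the threshold $d_N$ is exact when $b\ge(N-1)\sin(\pi/N)$, and in particular when $b\ge\pi$. It is always optimal within a factor $\pi$. The order $1/N$ in Theorem 3(b) is optimal.*

*(b) Some condition on the fence is necessary. For $N=6$ there are a disc $\mathcal Z$, a distance $d<2\sin(\pi/6)=1$, and a nonempty open set of positions in $\mathcal X$ from which no control solves Problem 1.*

*Proof.* (a) Among any $N$ points of $\mathcal C$, two are within distance $2\sin(\pi/N)$. Apply this to a limit point of $r(t)$. The remaining claims follow from $(N-1)\sin(\pi/N)<\pi$ and $b>1$.

(b) Consider six points of the closed unit disc with mutual distances at least $1$. We claim that none has modulus $\frac12$.

If one did, no point could be at the origin. Two nonzero points of the disc subtending at most $\pi/3$ are at distance at most $1$. Equality requires that both lie on $\mathcal C$ and subtend exactly $\pi/3$. All six angular gaps must therefore equal $\pi/3$, and all six points lie on $\mathcal C$. This is a contradiction.

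Now let $\mathcal Z=\{|z|<b\}$, with $b>1$ and $d<1$ both close to $1$. By compactness, no configuration in $\mathcal X$ has an agent of modulus $\frac12$. Start one agent near $0$ and the others near a regular pentagon on $\mathcal C$. The first agent can never reach the orbit. ∎

### C. Rate of Convergence

**Proposition 2.** *In Theorem 1, suppose the limit points $z_k$ do not all lie on one line through $0$. If sensing is used, suppose also that no two are exactly $R$ apart. Then the convergence in (17) is exponential. These conditions always hold in the sensor-free mode with $N$ odd.*

*Proof.* Near $x_\infty$ there are no contacts, so $\mathcal V_0=\Psi\circ J$, where
$$J=\big((|r_k|^2-1)_k,\ w,\ e\big)$$
and $\Psi$ has a nondegenerate minimum at $0$. The tangent vectors $iz_k$ span $\mathbb C$ over $\mathbb R$. The radii and the centroid can therefore be varied independently, so $J$ is a submersion at $x_\infty$.

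It follows that $\mathcal V_0\le C\|\nabla\mathcal V_0\|^2$ nearby. By (24), the values of $\mathcal V_0$ and the path lengths over successive intervals of length $T$ decay geometrically. This gives exponential convergence of $x$, and hence of $g$ and $e$. Finally, an odd number of unit vectors on one line through $0$ cannot sum to zero. ∎

## VII. Conclusion and Future Remarks

With one auxiliary variable per agent, the phase-coordination problem of [1] can be solved from almost every initial state, for all graphs satisfying Assumption 1. Balancing can be combined with collision avoidance in any bounded convex fence for $d<d_N$. When $b\ge\pi$, this covers every safety distance below the packing limit of the orbit.

The exact threshold for narrow fences remains open. Other open questions are explicit values of $\varepsilon$ and $K$, prescribed actuator limits, and an exponential rate when two limiting agents are exactly one sensing radius apart.

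## Appendix: A Supporting Result

We use the Łojasiewicz inequality in the following form [16]. Let $E$ be $C^1$ and semialgebraic on an open set. Given a compact subset and a value $E_\infty$, there are $C>0$ and $\nu\in(0,1)$ such that $|E-E_\infty|^\nu\le C\|\nabla E\|$ at all points of that subset where $|E-E_\infty|$ is sufficiently small.

Part (a) below adapts the standard finite-length argument [17]. Results related to part (b), for discrete-time gradient tracking on fixed graphs, appear in [18].

**Lemma 5.** *Let $E$ be $C^2$ and semialgebraic on an open set $O\subset\mathbb R^n$. Let $M(t)$ be piecewise continuous. Suppose there are $c_1,c_2,T>0$ such that, for all $t$ and $y$,*
$$\|M(t)y\|^2\le c_1\langle y,M(t)y\rangle,\qquad\int_t^{t+T}\langle y,M(s)y\rangle\,ds\ge c_2\|y\|^2.\tag{23}$$
*Then the system $\dot x=-M(t)\nabla E(x)$ has the following properties.*

*(a) Every solution that stays in a compact subset of $O$ converges to a critical point.*

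*(b) For each initial time, only a null set of initial states yields convergence to a critical point where $\nabla^2E$ has a negative eigenvalue.*

*Proof.* Note that $\|M\|\le c_1$. Suppose $\|\nabla^2E\|\le L$ along a solution. Put $\gamma(s)=\nabla E(x(s))$ and
$$D=E(x(t))-E(x(t+T))=\int_t^{t+T}\langle\gamma,M\gamma\rangle\,ds.$$
By (23), $\int_t^{t+T}\|\dot x\|\le\sqrt{c_1TD}$. Hence $\|\gamma(s)-\gamma(t)\|\le L\sqrt{c_1TD}$ on this interval. The triangle inequality for the seminorm $(\int_t^{t+T}\langle\cdot,M\cdot\rangle)^{1/2}$ gives
$$\sqrt{c_2}\,\|\gamma(t)\|\le(1+c_1TL)\sqrt D.$$
Therefore, uniformly in $t$,
$$\|\nabla E(x(t))\|+\int_t^{t+T}\|\dot x\|\,ds\le C\sqrt{E(x(t))-E(x(t+T))}.\tag{24}$$

(a) Let $E_\infty=\lim_tE(x(t))$, $E_m=E(x(t_0+mT))-E_\infty$, and $D_m=E_m-E_{m+1}$. If some $E_m=0$, the solution is eventually constant. Otherwise, (24) and the Łojasiewicz inequality give $E_m^\nu\le C\sqrt{D_m}$ for large $m$. By concavity,
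$$\sqrt{D_m}\le CD_mE_m^{-\nu}\le\frac C{1-\nu}\big(E_m^{1-\nu}-E_{m+1}^{1-\nu}\big).$$
The right side is summable. In both cases, (24) shows that the solution has finite length and that its limit is critical.

(b) Let $H=\nabla^2E(x^*)$ have an eigenvector $y_0$ with negative eigenvalue. Put $Q(y)=\frac12\langle y,Hy\rangle$. Let $\Phi$ be the transition matrix of $\dot y=-M(t)Hy$ over an interval of length $T$. All constants below are independent of that interval.

Applying (24) to $Q$ gives
$$Q(\Phi y)\le Q(y)-c\|Hy\|^2.$$
The vector $Hy(t)$ solves a linear equation with bounded coefficients. Thus $\|\Phi y-y\|\le C\|Hy\|$, and so
$$\|\Phi y\|^2-\|y\|^2\le C\|y\|\|Hy\|.$$
Since $H$ is symmetric, we also have $|Q(y)|\le C\|Hy\|^2$.

Set $P(y)=-Q(y)-a\|y\|^2$. If $P(y)>0$, then $a\|y\|^2\le C\|Hy\|^2$, and therefore
$$P(\Phi y)-P(y)\ge(c-C\sqrt a)\|Hy\|^2.$$
Fix $a>0$ so small that $P(y_0)>0$ and $C\sqrt a<c/2$. Then, for some $c'>0$,
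$$P(y)>0\quad\Longrightarrow\quad P(\Phi y)\ge P(y)+2c'\|y\|^2.\tag{25}$$

Let $\mathcal B\subset O$ be a small closed ball about $x^*$. The difference $y$ of two solutions staying in $\mathcal B$ satisfies $\dot y=-M(t)H(t)y$, where $H(t)$ is the mean Hessian along the segment joining them. As $\mathcal B$ shrinks, $H(t)$ tends uniformly to $H$. By Gronwall's inequality, (25) then holds for the transition matrix of this equation, with $c'$ in place of $2c'$.

Since $P(y)\le C\|y\|^2$, a positive value of $P(y)$ would grow geometrically. This is impossible for two solutions that remain in $\mathcal B$.

For an integer $m$, consider the states at time $m$ whose solutions remain in $\mathcal B$ thereafter. They form a closed set that meets each line parallel to $y_0$ at most once. By Fubini's theorem, this set is null.

The interiors of countably many such balls cover all the critical points in question. A solution converging to one of these points eventually remains in one of the balls. Pulling the corresponding null sets back by the locally Lipschitz backward flow, and taking their countable union, proves (b). ∎
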